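\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of What Conjoint Attentions Cannot Distinguish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjoint Attentions (CAs) weight the neighbors of a node by combining a
feature score with a structural score. He, Ong and Bai characterized the
neighborhoods that their two CA strategies cannot distinguish. In this paper,
we prove both characterizations by one argument of a few lines. Indicator
functions recover the total attention paid to each feature, and raising a single
score identifies the central feature. The argument applies to all finite
neighborhoods and all real structural scores. We also revisit the accompanying
corollary, according to which a degree-dependent term separates the different
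multisets that were confused. We prove it for the first strategy. For the
second, we show that it is false in general and true when the structural scores
are rational.
\end{abstract}

\section{Introduction}
The aggregation function of a graph neural network (GNN) turns the features in
a neighborhood into one vector, so its expressive power depends on which
neighborhoods it confuses. He, Ong and Bai \cite{cat} studied this question for
Conjoint Attentions, which combine feature and structural scores either by a
convex combination (\textit{Implicit direction}) or by a normalized product
(\textit{Explicit direction}). Their Theorems 1 and 2 give necessary and
sufficient conditions for two neighborhoods to be confused.

The published proofs treat the two strategies separately. Each first compares
the underlying sets through a piecewise shift of the feature map. It then
compares the central features through the irrationality of $e$, a step that is
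carried out only in a special case.

Neither device is needed. If the central features $c_1$ and $c_2$ differ, the
score that $c_1$ gives to itself enters the first aggregation and is absent from
the second. Raising it changes one output and leaves the other in place. Our
contributions are as follows.
\begin{itemize}
\item We derive Theorems 1 and 2 of \cite{cat} in full from this observation,
without using any earlier result.
\item We prove Corollary 1 of \cite{cat} for the Implicit strategy. For the
Explicit strategy, we give a counterexample and a corrected statement.
\item We show that the same conclusions hold when feature scores are restricted
to the LeakyReLU form used in graph attention networks (GATs).
\end{itemize}

\section{Related works}
\textbf{Multiset aggregators}-Xu et al.\ \cite{gin} related GNNs to the
1-dimensional Weisfeiler-Lehman (1-WL) test by viewing aggregators as functions
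of multisets. They showed that the mean captures the distribution of features.
Reading multiplicities from indicator (one-hot) features is a standard idea that
appears in their work, and it is the first step of our proof.

\textbf{Attention-based aggregators}-The closest predecessor of \cite{cat} is
the work of Zhang and Xie \cite{cpa}. They showed that feature-only attention
confuses two neighborhoods, for all feature maps and all attention functions,
exactly when their central features and feature distributions agree. They also
proposed restoring the lost cardinality. A later analysis of Selective Attention
\cite{sat} follows the proof plan of \cite{cat,cpa}. We know of no earlier
simplification of the proofs in \cite{cat}. Transcendence has been used to
separate multisets by Khalife and Basu \cite{kb}, and for softmax attention by
Stoll, M\"uller and Morris \cite{smm}. We borrow that idea only to repair the
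corollary.

\section{Conjoint attention aggregators}
This section recalls the aggregators of \cite{cat} and rewrites them as sums
over distinct features.

\subsection{Notations and preliminaries}
Each node $j$ has a feature $x_j$ in a countable space $\mathcal X$. We compare
two nodes $i=1,2$, possibly in different graphs. The finite set $\mathcal N_i$
consists of $i$ and its neighbors, and $c_i=x_i$ is its central feature. The
features on $\mathcal N_i$ form a multiset $X_i=(S_i,\mu_i)$ with underlying set
$S_i$ and multiplicities $\mu_i$, extended by zero outside $S_i$. In particular,
$c_i\in S_i$.

The structural interventions $\mathbf C_{ij}$, $j\in\mathcal N_i$, are arbitrary
fixed real numbers. Nodes with equal features may have different interventions.
We also fix $r_f,r_s>0$ with $r_f+r_s=1$, and an output dimension $d\ge1$. The
indicator $\mathbf 1_z$ of a feature $z$ is regarded as a map into
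$\mathbb R^d$, when needed, by padding with zeros.

\subsection{Conjoint attention layer}
A score function $m:\mathcal X\times\mathcal X\to\mathbb R$ and the
interventions define
\[
f_{ij}=\frac{e^{m(c_i,x_j)}}{\sum_{k\in\mathcal N_i}e^{m(c_i,x_k)}},
\qquad
s_{ij}=\frac{e^{\mathbf C_{ij}}}{\sum_{k\in\mathcal N_i}e^{\mathbf C_{ik}}}.
\]
The two strategies use the weights
\[
\alpha_{ij}=r_ff_{ij}+r_ss_{ij}\quad\text{(Implicit)},
\qquad
\alpha_{ij}=\frac{f_{ij}s_{ij}}{\sum_{k\in\mathcal N_i}f_{ik}s_{ik}}
\quad\text{(Explicit)}.
\]
For a feature map $g:\mathcal X\to\mathbb R^d$, the output is
$h(c_i,X_i)=\sum_{j\in\mathcal N_i}\alpha_{ij}g(x_j)$.

Let $F_i(x)$, $\sigma_i(x)$, $w_i(x)$ and $A_i(x)$ be the respective sums of
$f_{ij}$, $s_{ij}$, $e^{\mathbf C_{ij}}$ and $\alpha_{ij}$ over the nodes
$j\in\mathcal N_i$ with $x_j=x$. Each is positive on $S_i$ and zero elsewhere.
Collecting equal features gives
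\begin{equation}\label{group}
h(c_i,X_i)=\sum_x A_i(x)g(x),\quad
F_i(x)=\frac{\mu_i(x)e^{m(c_i,x)}}{\sum_y\mu_i(y)e^{m(c_i,y)}},\quad
\sigma_i(x)=\frac{w_i(x)}{\sum_y w_i(y)},
\end{equation}
where
\begin{align}
A_i(x)&=r_fF_i(x)+r_s\sigma_i(x) &&\text{(Implicit)},\label{imp}\\
A_i(x)&=\frac{\sigma_i(x)e^{m(c_i,x)}}{\sum_y\sigma_i(y)e^{m(c_i,y)}}
&&\text{(Explicit)}.\label{exp}
\end{align}

\section{Theoretical analysis}\label{theory}
We call the two neighborhoods \textit{indistinguishable} if
$h(c_1,X_1)=h(c_2,X_2)$ for all $g$ and all $m$. These are the quantifiers used
in the proofs of \cite{cat}, which choose both $g$ and $m$ freely, and they are
explicit in \cite{cpa}. Section~\ref{limits} discusses other readings.

The first theorem is Theorem 1 of \cite{cat}.

\begin{theorem}\label{thm1}
Under the Implicit strategy, two neighborhoods are indistinguishable if and only
if $c_1=c_2$, $S_1=S_2=S$, and, with $q=r_s/r_f$,
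\begin{equation}\label{balance}
F_1(x)-F_2(x)=q\,[\sigma_2(x)-\sigma_1(x)]
\quad\text{for all $x\in S$ and all $m$.}
\end{equation}
\end{theorem}

All proofs are in the appendix. The next theorem is Theorem 2 of \cite{cat}. The
positive function called $\phi$ there is the exponential, as its proof specifies.

\begin{theorem}\label{thm2}
Under the Explicit strategy, two neighborhoods are indistinguishable if and only
if $c_1=c_2$, $S_1=S_2=S$, and there is $q>0$ such that $q\,w_1(x)=w_2(x)$ for
all $x\in S$.
\end{theorem}

To separate such neighborhoods, the layer of \cite{cat} adds a term depending on
their size:
\begin{equation}\label{layer}
\mathcal T(c_i,X_i)=h(c_i,X_i)+\frac{\epsilon}{|X_i|}\,g(c_i),
\qquad 0<\epsilon<1.
\end{equation}
Corollary 1 of \cite{cat} asserts that, under either strategy and for a suitable
feature map, $\mathcal T$ separates every indistinguishable pair with
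$X_1\ne X_2$.

For the Explicit strategy this assertion is false. Take features $x\ne y$ and
the following neighborhoods, with the center listed first:
\[
X_1=(x,x,y),\quad (s_{1j})=(\tfrac14,\tfrac14,\tfrac12);
\qquad
X_2=(x,y,y),\quad (s_{2j})=(\tfrac12,\tfrac14,\tfrac14).
\]
Both have central feature $x$, size $3$, and
$\sigma_i(x)=\sigma_i(y)=\frac12$. By Eqs.~(\ref{exp}) and (\ref{layer}),
$\mathcal T$ gives them the same output for all $g$, $m$ and $\epsilon$. The
interventions can even have the form $\mathbf C=\mathbf V\mathbf V^T$ used in
\cite{cat}: take disjoint neighborhoods and a single column $\mathbf V$ with
entries $(1,1,1+\ln2)$ on the first and $(1,1-\ln2,1-\ln2)$ on the second.

The following version of the corollary is true.

\begin{corollary}\label{cor}
Suppose the strategy is Implicit, or it is Explicit and all $\mathbf C_{ij}$ are
rational. Fix any $m$, any $\epsilon\in(0,1)$ and any nowhere vanishing $g$.
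Then $\mathcal T(c_1,X_1)\ne\mathcal T(c_2,X_2)$ for every indistinguishable
pair with $X_1\ne X_2$.
\end{corollary}

In these cases, $\mathcal H=g(\mathcal X)$ is the feature space whose existence
is asserted in \cite{cat}.

\section{Discussions}
\subsection{Comparisons with the earlier proofs}
The substantial claim in both theorems is that $c_1=c_2$ is necessary. To reach
it, the proofs in \cite{cat} isolate a ratio of multiplicities and choose scores
that would make the ratio irrational. Along the way they take $S$ to have two
elements. They also assume $\sigma_1=\sigma_2$ for Theorem~\ref{thm1}, and set
all interventions equal for Theorem~\ref{thm2}. Our proof makes none of these
reductions and handles both strategies at once. Its only analytic ingredient is
that $t/(t+b)$ increases with $t>0$ when $b>0$. Setting $\mathbf C=0$ in
Theorem~\ref{thm2} gives $w_i=\mu_i$, so the same lines prove the
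characterization by central feature and distribution in \cite{cpa}.

\subsection{Potential limitations of the statements}\label{limits}
The scores must be allowed to vary for the theorems to hold. If $m=0$ is fixed
and $\mathbf C=0$, the multiset $\{x,y\}$ has the same output for all $g$,
whichever of its elements is the center. It is enough, however, to vary scores
of the GAT form \cite{gat}, computed from the mapped features:
\begin{equation}\label{gat}
m(c,x)=L\big(\mathbf a^T(g(c)\parallel g(x))\big),
\qquad \mathbf a\in\mathbb R^{2d},
\end{equation}
where $\parallel$ is concatenation and $L(t)=\max(t,\lambda t)$ is LeakyReLU
with a fixed slope $0\le\lambda<1$.

\begin{proposition}\label{prop}
Under either strategy, if $h(c_1,X_1)=h(c_2,X_2)$ for all $g$ and $\mathbf a$,
with $m$ given by Eq.~(\ref{gat}), then the neighborhoods are indistinguishable.
Consequently, the results of Section~\ref{theory} also hold with $m$ restricted
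to this form.
\end{proposition}

As in \cite{cat}, the statements concern one aggregation step and allow
arbitrary feature maps. We make no claim that a whole network of CA layers
matches the 1-WL test.

\section{Conclusion}
Both characterizations of Conjoint Attentions follow from testing indicator
functions and raising one score. The degree-dependent term separates the
different multisets that remain confused under the Implicit strategy. Under the
Explicit strategy it does so for rational interventions, but can fail for real
ones.

\begin{thebibliography}{9}
\bibitem{cat} T.~He, Y.-S.~Ong, and L.~Bai. Learning conjoint attentions for
graph neural nets. \textit{NeurIPS}, 2021. arXiv:2102.03147.
\bibitem{sat} T.~He, H.~Zhou, Y.-S.~Ong, and G.~Cong. Not all neighbors are
worth attending to: Graph selective attention networks for semi-supervised
learning. arXiv:2210.07715, 2022.
\bibitem{kb} S.~Khalife and A.~Basu. On the power of graph neural networks and
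the role of the activation function. arXiv:2307.04661, 2023.
\bibitem{smm} T.~Stoll, L.~M\"uller, and C.~Morris. Generalizable insights for
graph transformers in theory and practice. arXiv:2511.08028, 2025.
\bibitem{gat} P.~Veli\v{c}kovi\'c, G.~Cucurull, A.~Casanova, A.~Romero,
P.~Li\`o, and Y.~Bengio. Graph attention networks. \textit{ICLR}, 2018.
\bibitem{gin} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph
neural networks? \textit{ICLR}, 2019. arXiv:1810.00826.
\bibitem{cpa} S.~Zhang and L.~Xie. Improving attention mechanism in graph neural
networks via cardinality preservation. \textit{IJCAI}, 2020. arXiv:1907.02204.
\end{thebibliography}

\appendix

\section{Proof of Theorem 1}\label{appA}
The first two paragraphs apply to either strategy. By Eq.~(\ref{group}), the
neighborhoods are indistinguishable if and only if
\begin{equation}\label{key}
A_1=A_2\quad\text{for every } m,
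\end{equation}
since $g=\mathbf 1_z$ reads off $A_i(z)$.

Assume Eq.~(\ref{key}). Comparing supports gives $S_1=S_2$. Suppose
$c_1\ne c_2$, and raise the single value $m(c_1,c_1)$. This leaves $A_2$
unchanged, because $A_2$ involves only the scores $m(c_2,\cdot)$. But $A_1(c_1)$
strictly increases. Indeed, both $F_1(c_1)$ and the fraction in Eq.~(\ref{exp})
for $A_1(c_1)$ have the form $t/(t+b)$, where $t>0$ increases, $b$ is fixed, and
$b>0$ because $c_2\in S_1\setminus\{c_1\}$. This contradicts Eq.~(\ref{key}).
Hence Eq.~(\ref{key}) forces $S_1=S_2$ and $c_1=c_2$.

For the Implicit strategy, Eq.~(\ref{imp}) gives
$A_1-A_2=r_f\,[F_1-F_2-q(\sigma_2-\sigma_1)]$. When $S_1=S_2$, Eqs.~(\ref{key})
and (\ref{balance}) are therefore equivalent, which proves both directions.
\hfill$\square$

\section{Proof of Theorem 2}
Since $\sigma_i$ is the normalization of $w_i$, we have $\sigma_1=\sigma_2$ if
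and only if $qw_1=w_2$ for some $q>0$. If the neighborhoods are
indistinguishable, Appendix~\ref{appA} gives $c_1=c_2$, $S_1=S_2$ and $A_1=A_2$.
Taking $m=0$ in Eq.~(\ref{exp}) then gives $\sigma_1=\sigma_2$. Conversely, if
$c_1=c_2$ and $\sigma_1=\sigma_2$, then Eq.~(\ref{exp}) gives $A_1=A_2$ for every
$m$. \hfill$\square$

\section{Proof of Corollary 1}
By the theorems, $c_1=c_2=c$ and $S_1=S_2=S$. It suffices to show that
\begin{equation}\label{dist}
\mu_1(z)/|X_1|=\mu_2(z)/|X_2|\quad\text{for all } z\in S.
\end{equation}
Then $X_1\ne X_2$ forces $|X_1|\ne|X_2|$, and the two values of $\mathcal T$
differ by $\epsilon\,(1/|X_1|-1/|X_2|)\,g(c)\ne0$.

Under the Implicit strategy, Eq.~(\ref{balance}) shows that $F_1(z)-F_2(z)$ is
the same for all score functions. As $m(c,z)\to\infty$ with the other scores
fixed, both terms tend to $1$, so the difference is always zero. Taking $m=0$
gives Eq.~(\ref{dist}).

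Under the Explicit strategy, choose an integer $K>0$ such that
$K\mathbf C_{ij}\in\mathbb Z$ on both neighborhoods. Define the Laurent
polynomials with integer coefficients
\[
P_{i,z}(t)=\sum_{j\in\mathcal N_i,\;x_j=z}t^{K\mathbf C_{ij}},
\qquad
P_i(t)=\sum_{j\in\mathcal N_i}t^{K\mathbf C_{ij}}.
\]
Theorem~\ref{thm2} gives $\sigma_1(z)=\sigma_2(z)$, so
$P_{1,z}P_2-P_{2,z}P_1$ vanishes at $t=e^{1/K}$. By Hermite's theorem (1873),
$e$ is transcendental, and hence so is $e^{1/K}$. This Laurent polynomial is
therefore zero. Evaluating it at $t=1$ gives Eq.~(\ref{dist}).
\hfill$\square$

\section{Proof of Proposition 1}
Take $g=\mathbf 1_z$. The hypothesis gives $A_1(z)=A_2(z)$ for all scores of the
form
\[
m(c,x)=L\big(u\,\mathbf 1_z(c)+v\,\mathbf 1_z(x)\big),\qquad u,v\in\mathbb R.
\]
Since $A_i(z)>0$ exactly when $z\in S_i$, we have $S_1=S_2=S$.

Suppose $c_1\ne c_2$. Take $z=c_1$ and $v=1$, and change $u$ from $-1$ to $0$.
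The scores at the second center do not change. At the first center, the score of
$z$ exceeds the common score of the other features by $L(u+1)-L(u)$, which rises
from $\lambda$ to $1$. As $c_2\in S_1\setminus\{z\}$, the value $A_1(z)$ strictly
increases, a contradiction. Thus $c_1=c_2$.

Now take any $z\in S$ and $u=0$. Under the Explicit strategy, $v=0$ gives
$\sigma_1(z)=\sigma_2(z)$. Under the Implicit strategy, $v\to\infty$ gives
$r_f+r_s\sigma_1(z)=r_f+r_s\sigma_2(z)$, after which $v=0$ gives
Eq.~(\ref{dist}). In either case, Eqs.~(\ref{group})--(\ref{exp}) yield
$A_1=A_2$ for every $m$, so the neighborhoods are indistinguishable.

The necessity parts of both theorems and Corollary~\ref{cor} now apply to the
restricted scores. The sufficiency parts apply too, because their proofs work
for each $m$ separately. \hfill$\square$

\end{document}
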